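\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,margin=1.2in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Balanced $k$-Center in High-Dimensional $\ell_p$ Spaces:\\ Optimal FPT Ratios for $1\le p\le 2$ and $p\ge 100$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Balanced $k$-center clustering asks for $k$ clusters of small radius whose sizes lie between given lower and upper bounds. We study it in $\R^d$ under the $\ell_p$ norm, for fixed $1\le p<\infty$ and unbounded $d$, and ask which approximation factors can be reached in time $f(k)(nd)^{O(1)}$ without violating the bounds. To our knowledge, no factor below $2$ was known for any $p$. Let
$\alpha_p=(1+2^{1-p})^{1/p}$ for $p\le 2$ and $\alpha_p=(\frac12+2^{p-2})^{1/p}$ for $p\ge 2$.
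For $1\le p\le2$ and for $p\ge100$, we give a deterministic $(\alpha_p+\epsilon)$-approximation in such time, for any fixed $\epsilon>0$. For every $p$, a factor below $\alpha_p$ would imply $\mathrm{FPT}=\mathrm{W[1]}$, even when all clusters must have equal size. For $2<p<100$ our algorithm has a factor below $2$ that does not match the lower bound. In particular, assuming $\mathrm{FPT}\neq\mathrm{W[1]}$, the factor $2$ can be beaten exactly when $p>1$. Our method combines a spatial partition whose size is independent of $n$ with two moment inequalities for the midpoint of two candidate centers.
\end{abstract}

\section{Introduction}
\label{sec-intro}

When a large data set is distributed over a few machines, one wants similar items to share a machine and the loads to be comparable. Ding~\cite{Ding} modeled this task as balanced clustering in high dimension, where the number of points $n$ and the dimension $d$ are large and the number of clusters $k$ is small. For the $k$-median and $k$-means objectives in Euclidean space he obtained $(1+\epsilon)$-approximations. For the $k$-center objective he obtained the factor $4$.

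Without size bounds, Euclidean $k$-center has a $(1+\epsilon)$-approximation too~\cite{BHI}. It is therefore natural to ask whether balance really makes the $k$-center objective harder, by how much, and how the answer depends on the geometry of the data. We consider these questions for the $\ell_p$ norms.

\begin{definition}
\label{def-problem}
Fix $1\le p<\infty$ and write $\|\cdot\|$ for the $\ell_p$ norm. An instance of $k$-BCenter is a multiset $P$ of $n$ points in $\R^d$ together with integers $k$ and $1\le L\le n/k\le U$. A solution is a partition of $P$ into clusters $P_1,\dots,P_k$ with $L\le|P_j|\le U$, together with centers $c_1,\dots,c_k\in\R^d$. Its radius is $\max_j\max_{x\in P_j}\|x-c_j\|$. A $\rho$-approximation is a solution whose radius is at most $\rho$ times the minimum.
\end{definition}

\begin{remark}
An algorithm runs in \emph{FPT time} if it takes $f(k)(nd)^{O(1)}$ steps for a computable function $f$. Both $f$ and the exponent may depend on the fixed constants $p$ and $\epsilon$. Operations on real numbers, including powers and rounding, have unit cost. The hard instances of Section~\ref{sec-hard} have integer coordinates.
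\end{remark}

\subsection{The Related Work and Our Main Result}
\label{sec-our}

Ordinary $k$-center has a $2$-approximation in every metric~\cite{G85}. In polynomial time, Khuller and Sussmann~\cite{KS} obtained the factors $5$ and $6$ for uniform soft and hard capacities, and Ding et al.~\cite{DHHL} obtained $6$ for two-sided bounds. Ding's $4$-approximation~\cite{Ding} takes nearly linear time for constant $k$. It chooses the centers among $k$ greedily selected points, and assigns the input by counting points in the regions cut out by $k$ balls.

The closest later result is by Goyal and Jaiswal~\cite{GJ}. Extending the framework of Ding and Xu~\cite{DX}, they gave FPT algorithms for many constrained problems, including the balanced one. Their factor is $2$ when all centers, also the optimal ones, are input points, and $3$ when the centers come from a given finite set. Both factors are optimal in general metrics. Dai, Li and Peng~\cite{DLP} obtained the factor $3$ for general capacities.

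Approximation schemes in FPT time are known in neighboring settings. They exist for capacitated Euclidean $k$-median and $k$-means~\cite{CL} and for capacitated $k$-center in bounded doubling dimension~\cite{FV}. For the uniformly capacitated Euclidean sum of radii, Bandyapadhyay, Lochet and Saurabh~\cite{BLS} gave schemes that either violate the capacities or take time exponential in $d$. On the negative side, Abbasi et al.~\cite{ABB} ruled out the FPT factor $(3/2-\eta)^{1/p}$ for integer $p$. Their result concerns unconstrained $k$-center with centers restricted to a finite set, and does not apply when centers can be anywhere.

\textbf{Our main result.} Define
\[
\alpha_p=\begin{cases}(1+2^{1-p})^{1/p},&1\le p\le2,\\[2pt] (\frac12+2^{p-2})^{1/p},&p\ge2,\end{cases}
\qquad
\gamma_p=\begin{cases}1+(1+2^{-p})^{-1/p},&2<p<100,\\[2pt] \alpha_p,&\text{otherwise.}\end{cases}
\]
For every fixed $p$ and $\epsilon>0$ we prove the following.
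\begin{itemize}
\item $k$-BCenter has a deterministic $(\gamma_p+\epsilon)$-approximation in FPT time (Theorem~\ref{the-alg}).
\item It has no $(\alpha_p-\epsilon)$-approximation in FPT time unless $\mathrm{FPT}=\mathrm{W[1]}$, even if $L=U$ (Theorem~\ref{the-hard}).
\end{itemize}
Under this assumption, $\alpha_p$ is thus the exact threshold for $1\le p\le2$ and for $p\ge100$. It equals $2$ in $\ell_1$, falls to $\sqrt{3/2}$ in Euclidean space, and tends to $2$ again as $p\to\infty$. The whole loss is caused by balance, since ordinary $k$-center has an FPT approximation scheme for every fixed $p$ (Remark~\ref{rem-ordinary}).

We do not determine the threshold for $2<p<100$. There we only place it in $[\alpha_p,\gamma_p]$, which shows that it is strictly between $1$ and $2$. Also, our running time is a polynomial of large degree, unlike the nearly linear time of~\cite{Ding}.

The difficulty is that a few points, which sampling cannot find, may decide whether the size bounds can be met. We keep a rough prediction of each optimal ball and partition $P$ according to the predictions, in the spirit of~\cite{Ding}. For each cluster we then collect many candidate centers whose balls contain about the right number of unpredicted points in every region. If the collection fails, we learn how to improve the prediction. If it succeeds, the midpoint of two candidates reaches the unpredicted points of both. This doubling makes up for the inexact counts, and $\alpha_p$ is its geometric price.

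Section~\ref{sec-mid} proves the two inequalities for midpoints. Section~\ref{sec-alg} presents the algorithm, and Section~\ref{sec-hard} gives the lower bound.

\section{Covering by The Midpoint of Two Centers}
\label{sec-mid}

All random variables in this section take finitely many values. We use Schoenberg's theorem~\cite{Sch}: for $1\le p\le2$ there is a map $\Phi$ from $\R$ to a Hilbert space with $\Phi(0)=0$ and $\|\Phi(s)-\Phi(t)\|_2^2=|s-t|^p$. We also use Clarkson's inequality~\cite{Cla}: for $p\ge2$ and real $s,t$,
\begin{equation}
\label{for-clarkson}
\Big|\frac{s+t}2\Big|^p+\Big|\frac{s-t}2\Big|^p\le\frac{|s|^p+|t|^p}2.
\end{equation}

\subsection{Points Covered by One of The Two Centers}

Suppose that $x,x'$ are within distance $1$ of a point $o$, and within distance $1$ of centers $c,c'$ respectively. Put $u=c-x$, $v=x-o$, and define $u',v'$ likewise. Then $\frac{c+c'}2-x=\frac12(u+u'+v'-v)$, which explains the form of the first lemma.

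\begin{lemma}
\label{lem-gain}
Let $(u,v)$ and $(u',v')$ be independent, identically distributed pairs of random vectors with $\E\|u\|^p\le1$ and $\E\|v\|^p\le1$. Then $\E\|\frac12(u+u'+v'-v)\|^p\le\gamma_p^p$.
\end{lemma}
\begin{proof}
Consider one coordinate, and put $a=(u+u')/2$ and $b=(v'-v)/2$. It suffices to prove $\E|a+b|^p\le\lambda\E|u|^p+\mu\E|v|^p$ for constants $\lambda,\mu\geq0$ with $\lambda+\mu\le\gamma_p^p$. Exchanging the two pairs fixes $a$ and negates $b$. Hence $\E|a+b|^p=\E G(a,b)$, where
\[
G(a,b)=\tfrac12\big(|a+b|^p+|a-b|^p\big).
\]
By convexity, $\E|a|^p\le\E|u|^p$.

\emph{Case $p\le2$.} We have $G(a,b)\le(a^2+b^2)^{p/2}\le|a|^p+|b|^p$. Moreover $\E|v-v'|^p=\E\|\Phi(v)-\Phi(v')\|_2^2\le2\E\|\Phi(v)\|_2^2=2\E|v|^p$. So we can take $\lambda=1$ and $\mu=2^{1-p}$.

\emph{Case $2<p<100$.} Write $t^{[s]}=\mathrm{sgn}(t)|t|^s$. For $s\ge1$,
\begin{equation}
\label{for-mazur}
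|a|^s\le\tfrac12\big(|u|^s+|u'|^s\big),\qquad |b|^s\le\tfrac12\big|v^{[s]}-v'^{[s]}\big|.
\end{equation}
The second bound is convexity when $v,v'$ have opposite signs, and superadditivity of $t^s$ otherwise. With $s=p/2$ it gives, for all $p\ge2$,
\begin{equation}
\label{for-b}
\E|b|^p\le\tfrac12\E|v|^p.
\end{equation}
By (\ref{for-clarkson}), $G(a,b)\le2^{p-2}(|a|^p+|b|^p)$. So we can take $\lambda+\mu=\frac38 2^p$. This is enough, because $2(3/8)^{1/p}\le2-\frac5{4p}\le2-\frac{2^{-p}}p\le\gamma_p$.

\emph{Case $p\ge100$.} We first show
\begin{equation}
\label{for-point}
G(a,b)\le|a|^p+|b|^p+(2^{p-2}-1)\big(|a|^{p-2}b^2+a^2|b|^{p-2}\big).
\end{equation}
By symmetry and homogeneity, assume $a=1$ and $b=t\in(0,1]$. The second derivative of $G(1,\cdot)$ increases on $[0,1]$, and therefore so does $(G(1,t)-1)/t^2$. For $t\le2/3$ this quotient is at most $\frac94(5/3)^p\le2^{p-2}-1$, which gives (\ref{for-point}).

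For $t\ge2/3$, write $t=e^{-x}$ with $0\le x\le0.41$, and let $w=(p-4)x/2$. Then
\[
G(1,t)\le\tfrac12(2+2t^2)^{p/2}=2^{p-1}t^{p/2}(\cosh x)^{p/2}.
\]
Since $1+t^p\ge t^2+t^{p-2}=2t^{p/2}\cosh w$, the right side of (\ref{for-point}) is at least $2^{p-1}t^{p/2}\cosh w$. Finally,
$\frac p2\ln\cosh x\le\frac{px^2}4\le\frac13\min\{w,w^2\}\le\ln\cosh w$. This proves (\ref{for-point}).

Next let $r,s\ge2$ with $r+s=p$. Put $X=|u|^{r/2}$, $Y=v^{[s/2]}$, and $N=(\E|u|^p)^{r/p}(\E|v|^p)^{s/p}$, and define $X',Y'$ from $u',v'$. H\"older's inequality gives $\E X^2Y^2\le N$ and $\E X^2\,\E Y^2\le N$. In the identity
\[
(X+X')(Y-Y')=(XY-X'Y')+(X'Y-XY'),
\]
the two terms on the right have second moments $2\E X^2Y^2-2(\E XY)^2$ and $2\E X^2\,\E Y^2-2(\E XY)^2$. Both are at most $2N$, so the left side has second moment at most $8N$. By (\ref{for-mazur}),
\[
\E|a|^r|b|^s\le\frac N2\le\frac{r\E|u|^p+s\E|v|^p}{2p}.
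\]
Apply this with $(r,s)=(p-2,2)$ and $(2,p-2)$, and use (\ref{for-b}) and (\ref{for-point}). We obtain $\lambda+\mu=1+\frac12+(2^{p-2}-1)=\alpha_p^p$.
\qed
\end{proof}

\subsection{Points Covered by Most Centers}

The second lemma concerns a point that is close to a typical center, but may be chosen against the two centers that we use.

\begin{lemma}
\label{lem-loss}
Let $1\le p\le2$ or $p\ge100$. Let $c_1,c_2,c_3$ be independent, identically distributed random vectors, and let $y$ be a random vector such that $(y,c_1,c_2)$ is independent of $c_3$. Then $\E\|y-\frac{c_1+c_2}2\|^p\le\alpha_p^p\,\E\|y-c_3\|^p$.
\end{lemma}
\begin{proof}
Again we consider one coordinate. Put $a=y-\frac{c_1+c_2}2$ and $b=\frac{c_1-c_2}2$.

\emph{Case $p\le2$.} Let $C_i=\Phi(c_i)-\E\Phi(c_3)$ and $Y=\Phi(y)-\E\Phi(c_3)$. Write $t^2=\E\|C_i\|_2^2$ and $s^2=\E\|Y\|_2^2$ with $s,t\ge0$. Then $\E|y-c_3|^p=s^2+t^2$ and $\E|b|^p=2^{1-p}t^2$. By Cauchy--Schwarz,
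\[
\E G(a,b)=\tfrac12\E\big(|y-c_1|^p+|y-c_2|^p\big)=s^2+t^2-\E\ip{Y}{C_1+C_2}\le s^2+t^2+\sqrt2\,st.
\]
Bonami's two-point inequality~\cite{Bon} states that $G(a,b)\ge(a^2+(p-1)b^2)^{p/2}$ for $1\le p\le2$. With $\delta=2-p\in[0,1]$, concavity of $z\mapsto z^{p/2}$ then gives
\[
G(a,b)\ge0.9^{\delta/2}|a|^p+0.1^{\delta/2}(p-1)^{p/2}|b|^p.
\]
We have $2^{1-p}\,0.1^{\delta/2}(p-1)^{p/2}\ge\frac12(2/\sqrt{10})^\delta(1-\delta)\ge\kappa$, where $\kappa=\frac12-0.73\delta$. Therefore
\[
0.9^{\delta/2}\,\E|a|^p\le s^2+t^2+\sqrt2\,st-\kappa t^2\le\big(1+\Lambda(\kappa)\big)(s^2+t^2).
\]
Here $\Lambda(\kappa)=\frac12(\sqrt{\kappa^2+2}-\kappa)$ is the largest eigenvalue of the form $\sqrt2\,st-\kappa t^2$. Since $\Lambda(\frac12)=\frac12$, $\Lambda'(\frac12)=-\frac13$ and $\Lambda''\le2^{-3/2}$, we get
\begin{align*}
0.9^{-\delta/2}\big(1+\Lambda(\kappa)\big)&\le(1+0.055\delta)(1.5+0.244\delta+0.095\delta^2)\\
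&\le1.5+0.33\delta+0.12\delta^2\le1+2^{\delta-1}=\alpha_p^p.
\end{align*}

\emph{Case $p\ge100$.} Let $R(z)=(\E|z-c_3|^p)^{1/p}$ for real $z$. The claim is trivial if $c_3$ is constant. Otherwise, translate and scale so that $\min R=R(0)=1$. Put $\rho=(\E R(y)^p)^{1/p}\ge1$, so that $\rho^p=\E|y-c_3|^p$. Define
\[
\tau(z)=\min\{\Pr[c_3\ge z],\Pr[c_3\le z]\}^{1/p},\qquad\tau_i=\tau(c_i).
\]
Then $\Pr[\tau_i\le s]\le2s^p$. Jensen's inequality gives $|y-\E c_3|\le R(y)$ and $|\E c_3|\le1$. Together with the definition of $\tau$, this yields the two bounds
\[
|y-c_i|\le R(y)/\tau_i,\qquad|y-c_i|\le R(y)+1+|c_i|.
\]
For an event $A$, write $\|Z\|_A=(\E|Z|^p\mathbf1_A)^{1/p}$. If $\tau_1>s$ on $A$, the first bound gives $\|y-c_1\|_A\le\rho/s$. If $\tau_1\le s_1$ and $\tau_2\le s_2$ on $A$, the second bound and the independence of $c_1,c_2$ give
\[
\|y-c_1\|_A\le\rho+4^{1/p}s_1s_2+2^{1/p}s_2\le\rho\,(1+1.02s_1s_2+1.01s_2).
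\]
The same holds with the indices exchanged, and $\|a\|_A\le\frac12(\|y-c_1\|_A+\|y-c_2\|_A)$. We split the probability space into eight events.
\begin{itemize}
\item If both $\tau_i>0.55$, then $\|a\|_A\le1.82\rho$.
\item If both $\tau_i\le0.55$, then $\|a\|_A\le1.87\rho$.
\item In the six other events, one $\tau_i$ is at most $0.55$, and the other lies in an interval $(s,s']$ among $(0.55,0.65]$, $(0.65,0.8]$ and $(0.8,1]$. Then $\|a\|_A\le\frac\rho2(1/s+1+1.571s')\le1.92\rho$.
\end{itemize}
Thus $\E|a|^p\le8(1.92\rho)^p\le2^{p-2}\rho^p\le\alpha_p^p\rho^p$.
\qed
\end{proof}

\section{Balanced Clustering Algorithm}
\label{sec-alg}

Throughout this section $0<\epsilon<1$ is fixed. We first reduce the possible centers to a polynomial number and express distances as inner products. We then describe the search and show that it finds a balanced partition.

\subsection{Candidate Centers and Inner Products}

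For $p=2$, the next lemma is the core-set argument of B\u{a}doiu, Har-Peled and Indyk~\cite{BHI}. For $p=1$ we use online gradient descent~\cite{Zin} instead.

\begin{lemma}
\label{lem-rule}
There are a constant $T=T(p,\epsilon)$ and a polynomial-time rule that assigns a center $c(x_1,\dots,x_t)$ to each sequence of points, with the following property. If $x_1,\dots,x_t$ lie in a ball of radius $r$, and $\|x_{s+1}-c(x_1,\dots,x_s)\|>(1+\epsilon)r$ for all $s<t$, then $t\le T$.
\end{lemma}
\begin{proof}
Let $p>1$. By uniform convexity~\cite{Cla}, there is $0<\delta\le\epsilon$, independent of $d$, such that $\|a\|,\|b\|\le R$ and $\|a-b\|\ge\epsilon R/2$ imply $\|\frac{a+b}2\|\le(1-\delta)R$. Let $r_s\le r$ be the minimum enclosing radius of $x_1,\dots,x_s$. The rule returns a center $c_s$ of radius at most $(1+\delta/2)r_s$, found by convex programming. The exact center of $x_1,\dots,x_{s+1}$ is at distance at least $\epsilon r$ from $c_s$. The midpoint of these two centers shows that $r_s\le(1-\delta)(1+\delta/2)r_{s+1}\le(1-\delta/2)r_{s+1}$. Since $r_2\ge r/2$, we get $t=O(1/\delta)$.

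Let $p=1$, and translate so that $x_1=0$. For a coordinate $i$ and a real $\theta$, let $\beta(x)\in\{0,1\}$ indicate that $\theta$ lies between $0$ and $x(i)$. Writing $\int$ for the sum over $i$ and the integral over $\theta$, we have $\|x-x'\|=\int|\beta(x)-\beta(x')|$. Let $h=1/\lceil4/\epsilon\rceil$. For each $(i,\theta)$, start from $q_1=0$, and let $q_{s+1}$ be $q_s+h(2\beta(x_{s+1})-1)$ clipped to $[0,1]$. The center $c_s$ has $i$-th coordinate $\int_{\R}\mathrm{sgn}(\theta)q_s\,d\theta$. Then $\|x-c_s\|\le\int|\beta(x)-q_s|$ for every $x$.

Let $o$ be the center of the ball, and write $\beta^*=\beta(o)$ and $\beta_s=\beta(x_s)$. Clipping does not increase the distance to $\beta^*$, so
\[
|\beta_{s+1}-q_s|-|\beta_{s+1}-\beta^*|\le\frac{(q_s-\beta^*)^2-(q_{s+1}-\beta^*)^2}{2h}+\frac h2.
\]
The last term can be dropped when $q_s=\beta_{s+1}=0$. There are at most $2\sum_s\beta_s$ other steps, because every step down undoes an earlier step up. Sum over $s<t$ and integrate, using $\|o\|\le r$ and $\|x_s\|\le2r$. This gives
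\[
\sum_{s<t}\|x_{s+1}-c_s\|\le(t-1)(1+2h)r+\frac r{2h}.
\]
As $2h\le\epsilon/2$, it follows that $t=O(1/\epsilon^2)$.
\qed
\end{proof}

Let $F$ be the set of centers of all sequences of at most $T$ input points. It has size $n^{O(1)}$. By extending a sequence as long as possible, we see that every subset of $P$ has a center in $F$ whose radius is within the factor $1+\epsilon$ of its minimum.

\begin{remark}
\label{rem-ordinary}
Lemma~\ref{lem-rule} gives an FPT approximation scheme for ordinary $k$-center, by the branching of~\cite{BHI}. Guess the radius $r$ among the distances between $P$ and $F$. While some point is farther than $(1+\epsilon)r$ from all current centers, guess its cluster and append it to that cluster's sequence. The search has depth at most $kT$. For $k$-BCenter, trying all of $F^k$ gives the factor $1+\epsilon$, but in time $n^{O(k)}d^{O(1)}$.
\end{remark}

\begin{lemma}
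\label{lem-linear}
For each $\eta>0$ there are a constant $K=K(p,\eta)\ge1$ and polynomial-time computable maps $\varphi,\psi$ from $\{x\in\R^d:\|x\|\le5\}$ to finitely supported vectors, such that for all $x,c$ in this ball,
\[
\|\varphi(x)\|_2\le K,\qquad\|\psi(c)\|_2\le K,\qquad\big|\ip{\varphi(x)}{\psi(c)}-\|x-c\|^p\big|\le\eta.
\]
\end{lemma}
\begin{proof}
Choose a small $\xi>0$. Round each nonzero coordinate toward zero to a signed integer power of $1+\xi$. This changes $\|x-c\|^p$ by $O_p(\xi)$, so assume that $x$ and $c$ are rounded. For their coordinates $a=x(i)$ and $b=c(i)$, write $|a-b|^p=|a|^p+|b|^p+h(a,b)$.

If one of $|a|,|b|$ is at most $\xi$ times the other, then $|h(a,b)|\le p2^p\xi(|a|^p+|b|^p)$. We omit these terms, at a total error of $O_p(\xi)$. Otherwise $|h(a,b)|\le2^p\xi^{-p/2}|ab|^{p/2}$.

Give $\psi(c)$ the entry $|c(i)|^{p/2}$ at the index $(i,c(i))$, for every $i$. Give $\varphi(x)$ the entry $h(x(i),b)/|b|^{p/2}$ at the index $(i,b)$, for every rounded value $b$ with $\xi<|x(i)/b|<1/\xi$. The number of such $b$ for a given $i$ is bounded in terms of $\xi$. Finally, append $(\|x\|^p,1)$ to $\varphi(x)$ and $(1,\|c\|^p)$ to $\psi(c)$. Both vectors have norms bounded in terms of $p$ and $\xi$.
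\qed
\end{proof}

\subsection{Searching for The Centers}

We use a constant $0<\eta<1$ that is sufficiently small in terms of $p$ and $\epsilon$, and the constant $K$ of Lemma~\ref{lem-linear}. Put
\[
W=K^2(9K^2+1)/\eta^2,\qquad W'=k5^pW/\eta,
\]
and choose an integer $M$, depending only on $k,p,\epsilon$, with
\begin{equation}
\label{for-M}
M\ge7^pW/\eta,\qquad 8k2^k(W'+2kW)/M<(\eta/2)^k.
\end{equation}

The algorithm guesses the radius and scales it to $1$. It also guesses an origin $o_j$ for each cluster. Write $\varphi_j(x)=\varphi(x-o_j)$, $\psi_j(c)=\psi(c-o_j)$, $F_j=\{c\in F:\|c-o_j\|\le3\}$, and $\mathcal B(c)=\{x\in P:\|x-c\|\le1\}$.

For each $j$ we maintain a vector $g_j$, which serves as an estimate of the image of the $j$-th optimal center under $\psi_j$. It defines the \emph{predicted ball}
\[
Y_j=\{x\in P:\ \|x-o_j\|\le4,\ \ip{\varphi_j(x)}{g_j}\le1+2\eta\}.
\]
For $J\subseteq\{1,\dots,k\}$, the \emph{region} $\mathcal R_J$ consists of the points that lie in $Y_j$ exactly for $j\in J$.

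A \emph{profile} $\nu$ assigns to each pair $(j,J)$ with $j\notin J$ a number $\nu_{j,J}\le n$ from $\{0,1,\frac32,(\frac32)^2,\dots\}$. A candidate $c\in F_j$ is \emph{rich} for $j$ if $|\mathcal B(c)\cap\mathcal R_J|\ge\nu_{j,J}$ for all $J\not\ni j$. Its \emph{residual} is $e_j(c)=\psi_j(c)-g_j$.

\begin{algorithm}[tb]
\caption{$k$-BCenter in $\ell_p$}
\label{alg-main}
\begin{algorithmic}
\STATE {\bfseries Input:} $P\subset\R^d$ and the integers $k$, $L$, $U$.
\begin{enumerate}
\item Compute $F$, and the set $S$ of $k$ points chosen by Gonzalez's algorithm~\cite{G85}. Record all tuples in $S^k$.
\item For each positive distance $r$ between $P$ and $F$ and each $(o_1,\dots,o_k)\in S^k$, scale $r$ to $1$ and run \textsc{Search}$(0,\dots,0)$, with recursion depth at most $9kK^4M^2$.
\item For each recorded tuple of centers, compute a balanced partition of minimum radius by binary search and maximum flow. Return the best solution.
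\end{enumerate}
\STATE \textsc{Search}$(g_1,\dots,g_k)$: compute the regions, and do the following for every profile.
\begin{enumerate}
\item[(a)] For each $j$, greedily choose up to $M$ rich candidates $c_j^1,c_j^2,\dots$, with repetitions allowed, such that $|\ip{e_j(c_j^l)}{e_j(c_j^{l'})}|\le1/M$ for all $l\ne l'$.
\item[(b)] If some sequence stops before length $M$, take one such $j$. For each chosen $c_j^l$ and each sign, recurse with $g_j$ replaced by $g_j\pm e_j(c_j^l)/(9K^2M)$.
\item[(c)] Otherwise, let $Z_j$ contain all midpoints $\frac12(c_j^l+c_j^{l'})$ and, if $Y_j\neq\emptyset$, the midpoint of a farthest pair of $Y_j$. Record all tuples in $Z_1\times\dots\times Z_k$.
\end{enumerate}
\end{algorithmic}
\end{algorithm}

We now analyze Algorithm~\ref{alg-main}. Fix an optimal partition $O_1,\dots,O_k$. If its radius is $0$, then $S^k$ contains an optimal tuple. Otherwise, choose centers $c_j^*\in F$ for these clusters with radius $r$ at most $1+\epsilon$ times the optimum, and scale $r$ to $1$. Gonzalez's algorithm leaves every input point within distance $2$ of $S$. Hence one choice of the origins has $c_j^*\in F_j$ for all $j$, and we consider this choice.

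In a call of \textsc{Search}, put $n_{j,J}=|O_j\cap\mathcal R_J|$. The \emph{correct} profile takes each $\nu_{j,J}$ to be the largest allowed value not exceeding $n_{j,J}$. Under this profile $c_j^*$ is rich for $j$, and
\begin{equation}
\label{for-count}
n_{j,J}\le\tfrac32\nu_{j,J}\qquad(j\notin J).
\end{equation}
The next proof is the potential argument familiar from weak regularity~\cite{FK}.

\begin{lemma}
\label{lem-branch}
Some call reaches step (c) with the correct profile and with $\|g_j\|_2\le2K$ for all $j$.
\end{lemma}
\begin{proof}
We follow a branch on which no $\|e_j(c_j^*)\|_2$ ever increases. Initially these norms are at most $K$. So along the branch, $\|g_j\|_2\le2K$ and all residuals have norm at most $3K$.

Suppose that step (b) is reached with the correct profile, for the index $j$. The rich candidate $c_j^*$ could not be appended, so $|\ip{e_j(c_j^*)}{e_j(c_j^l)}|>1/M$ for some $l$. With the appropriate sign, the update lowers $\|e_j(c_j^*)\|_2^2$ by more than
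\[
\frac2{9K^2M^2}-\frac{9K^2}{81K^4M^2}=\frac1{9K^2M^2}.
\]
The sum of these squared norms starts at no more than $kK^2$. Hence the branch reaches step (c) within the depth limit.
\qed
\end{proof}

\subsection{Forming The Balanced Partition}

Fix the call given by Lemma~\ref{lem-branch}. For the moment also fix $j$, and write $c^l=c_j^l$ and $e^l=e_j(c^l)$. The Gram matrix of $e^1,\dots,e^M$ has absolute row sums at most $9K^2+1$. So every $x\in\R^d$ with $\|x-o_j\|\le5$ satisfies
\[
\sum_l\ip{\varphi_j(x)}{e^l}^2\le K^2(9K^2+1)=W\eta^2.
\]
Call $l$ \emph{typical} for $x$ if $|\ip{\varphi_j(x)}{e^l}|\le\eta$. All but at most $W$ indices are typical for $x$, and a typical index satisfies
\begin{equation}
\label{for-typical}
\big|\,\|x-c^l\|^p-\ip{\varphi_j(x)}{g_j}\big|\le2\eta.
\end{equation}
Every point of $\mathcal B(c^l)$ is within distance $4$ of $o_j$. We therefore obtain two facts.
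\begin{itemize}
\item[(A)] If $y\in Y_j$, then $\|y-c^l\|^p\le1+4\eta$ for all but at most $W$ indices $l$.
\item[(B)] If $x\in P\setminus Y_j$, then $x\in\mathcal B(c^l)$ for at most $W$ indices $l$.
\end{itemize}
Say that a point $z$ \emph{covers} $x$ if $\|x-z\|\le\gamma_p+\epsilon$.

\begin{lemma}
\label{lem-cover}
There are points $z_j(l,l')=z_j(l',l)\in Z_j$, for $1\le l,l'\le M$, with the following properties.
\begin{itemize}
\item[(i)] For all but at most $W'$ indices $l$, each $x\in\mathcal B(c^l)$ is covered by $z_j(l,l')$ for all but at most $W$ indices $l'$.
\item[(ii)] For at least an $\eta/2$ fraction of the pairs $(l,l')$, the point $z_j(l,l')$ covers all of $Y_j$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $m_{ll'}=\frac12(c^l+c^{l'})$. We first prove (i) for these midpoints. For $x\in\mathcal B(c^l)$, the reflected point $2x-c^l$ is within distance $5$ of $o_j$. Put $\Gamma(x,l)=\ip{\varphi_j(2x-c^l)}{g_j}$. Applying (\ref{for-typical}) to the reflected point gives
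\begin{equation}
\label{for-reflect}
\big|\,2^p\|x-m_{ll'}\|^p-\Gamma(x,l)\big|\le2\eta\quad\text{for all but at most $W$ indices }l'.
\end{equation}
Call $l$ \emph{bad} if some $x_l\in\mathcal B(c^l)$ has $\Gamma(x_l,l)>(2\gamma_p)^p+3\eta$. By (\ref{for-reflect}), an index that is not bad satisfies (i) for small $\eta$.

Consider the $N$ bad indices whose witnesses $x_l$ lie in one optimal cluster $O_i$. If $N>0$, choose $l,l'$ independently and uniformly among them. Lemma~\ref{lem-gain}, with $u=c^l-x_l$ and $v=x_l-c_i^*$, gives $\E\|x_l-m_{ll'}\|^p\le\gamma_p^p$. On the other hand, (\ref{for-reflect}) gives
\[
2^p\,\E\|x_l-m_{ll'}\|^p\ge(1-W/N)\big((2\gamma_p)^p+\eta\big).
\]
Since $\gamma_p\le2$, we get $N\le5^pW/\eta$. So at most $W'$ indices are bad.

If $Y_j$ is empty, take $z_j(l,l')=m_{ll'}$, and (ii) is trivial. Assume from now on that it is not.

\emph{Case $p\le2$ or $p\ge100$.} Take $z_j(l,l')=m_{ll'}$, and let $y_{ll'}$ be a point of $Y_j$ farthest from $m_{ll'}$. Choose $l,l',l''$ independently and uniformly. Distances between $Y_j$ and $F_j$ are at most $7$. So (A) and (\ref{for-M}) give $\E\|y_{ll'}-c^{l''}\|^p\le1+5\eta$. By Lemma~\ref{lem-loss} and Markov's inequality, $\|y_{ll'}-m_{ll'}\|^p\le\gamma_p^p(1+6\eta)$ holds with probability at least $\eta/(1+6\eta)$. This proves (ii) for small $\eta$.

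\emph{Case $2<p<100$.} Let $D=\gamma_p-1$, so that $D^p=1-(D/2)^p$. Suppose first that $Y_j$ has diameter at most $D$. Take $z_j(l,l')=m_{ll'}$ and fix $y\in Y_j$. By (A), at least half of the pairs satisfy $\|y-m_{ll'}\|^p\le1+4\eta$. These midpoints cover $Y_j$.

Otherwise, let every $z_j(l,l')$ be the midpoint $z\in Z_j$ of a farthest pair of $Y_j$. By (A) and (\ref{for-clarkson}), all but at most $2W$ indices $l$ satisfy
\[
\|z-c^l\|^p\le1+4\eta-(D/2)^p=D^p+4\eta.
\]
For these indices $z$ covers $\mathcal B(c^l)$, which gives (i). Since $M>3W$, each $y\in Y_j$ has $\|y-c^l\|^p\le1+4\eta$ for one of these indices. So $z$ covers $Y_j$ as well.
\qed
\end{proof}

\begin{lemma}
\label{lem-partition}
There are a tuple $(z_1,\dots,z_k)\in Z_1\times\dots\times Z_k$ and a partition $P_1,\dots,P_k$ of $P$ such that, for every $j$, $|P_j|=|O_j|$ and $z_j$ covers $P_j$.
\end{lemma}
\begin{proof}
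For each $j$, $l$ and $J\not\ni j$, fix a set $X^l_{j,J}\subseteq\mathcal B(c_j^l)\cap\mathcal R_J$ of size $\lceil\nu_{j,J}\rceil$. It exists because $c_j^l$ is rich. Choose $2k$ indices $l_1,l_1',\dots,l_k,l_k'$ independently and uniformly, and put $z_j=z_j(l_j,l_j')$. These indices select the sets $X^{l_j}_{j,J}$ and $X^{l'_j}_{j,J}$, at most $2k2^k$ in total.

A point of a selected set of $j$ is \emph{spoiled} if $z_j$ does not cover it, or if it also lies in a set selected by another of the $2k$ indices. For a uniform point of a nonempty selected set, the first event has probability at most $(W'+W)/M$, by Lemma~\ref{lem-cover}(i). A point of $\mathcal R_J$ lies outside $Y_i$ for every $i\notin J$. So by (B), the second event has probability at most $(2k-1)W/M$.

By Markov's inequality and (\ref{for-M}), the probability that some selected set has more than a quarter of its points spoiled is less than $(\eta/2)^k$. By Lemma~\ref{lem-cover}(ii), the probability that $z_j$ covers $Y_j$ for all $j$ is at least $(\eta/2)^k$. Hence there is an outcome in which every $z_j$ covers $Y_j$ and at least three quarters of every selected set is unspoiled.

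We now divide each region $\mathcal R_J$. For $j\notin J$, the two selected sets of $j$ together contain at least $\frac32\nu_{j,J}$ unspoiled points. By (\ref{for-count}), we can give $n_{j,J}$ of them to $P_j$. These choices are disjoint for different $j$. Exactly $\sum_{j\in J}n_{j,J}$ points of the region remain. Each of them lies in $Y_j$ for every $j\in J$, so we can give any $n_{j,J}$ of them to $P_j$. Summing over the regions gives $|P_j|=|O_j|$.
\qed
\end{proof}

By Lemmas~\ref{lem-branch} and~\ref{lem-partition}, the algorithm returns a balanced partition whose radius is at most $(\gamma_p+\epsilon)(1+\epsilon)$ times the optimum. There are $O(\log n)^{k2^k}$ profiles, and the recursion depth depends only on $k,p,\epsilon$. So the search makes $(2+\log n)^{h(k)}$ calls for some function $h$, which is at most $f(k)\,n$ for some function $f$. Each call, and each partition computed in step 3, takes FPT time. After rescaling $\epsilon$, we have the following theorem.

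\begin{theorem}
\label{the-alg}
For every fixed $1\le p<\infty$ and $\epsilon>0$, $k$-BCenter has a deterministic $(\gamma_p+\epsilon)$-approximation algorithm that runs in FPT time. Here $\gamma_p=\alpha_p$ for $1\le p\le2$ and for $p\ge100$, and $\gamma_p<2$ for every $p>1$.
\end{theorem}

\begin{remark}
The restriction on $p$ comes only from Section~\ref{sec-mid}. For any $p$ at which Lemmas~\ref{lem-gain} and~\ref{lem-loss} hold with the constant $\alpha_p^p$, the same algorithm has the factor $\alpha_p+\epsilon$.
\end{remark}

\section{Tightness of The Factor}
\label{sec-hard}

We build instances in which some clusters are overloaded, and each remaining cluster can relieve them in essentially one direction only.

\subsection{Rows and Directions}

We need unit vectors $f_1,\dots,f_m$, called \emph{rows}, and unit vectors $v_1,\dots,v_N$, called \emph{directions}.

For $p\le2$, take distinct standard basis vectors. For $p>2$, take pairwise independent uniform signs $f_i$ on a uniform probability space $\Omega_1$ of size $O(m)$, using the nonconstant rows of a Sylvester--Hadamard matrix. Take the $v_a$ in the same way on a space $\Omega_2$ of size $O(N)$. We view all of them as $\pm1$ vectors indexed by $\Omega_1\times\Omega_2$, and normalize the norm as $\|x\|^p=\E|x|^p$. This rescales all distances by the same factor.

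In both cases, a direct calculation gives, for $i\ne i'$,
\begin{equation}
\label{for-pin}
\|2f_i-f_{i'}-v_a\|=2\alpha_p,\qquad\|2f_i-2f_{i'}\|\ge2\alpha_p.
\end{equation}
Indeed, the $p$-th power of the first norm is $2^p+2$ for $p\le2$ and $\frac14 4^p+\frac12 2^p$ for $p>2$. The $p$-th power of the second is $2^{p+1}$ and $\frac12 4^p$ respectively.

\begin{lemma}
\label{lem-radius}
For each $\epsilon>0$ there is $q=q(p,\epsilon)$ with the following property. Take $q$ pairs of points of the form $f_i+v_a$. Suppose that the $2q$ rows are distinct, and that the two points in each pair have different directions. Then no ball of radius $\alpha_p-\epsilon$ contains all these points.
\end{lemma}
\begin{proof}
Suppose that a ball with center $z$ and radius at most $2$ contains them. Then $\|z\|\le4$. We show that the $p$-th power of its radius is at least $\alpha_p^p-O_p(q^{-1/p})$.

Let $p\le2$. The rows are distinct, so some pair $x=f_i+v_a$, $x'=f_{i'}+v_{a'}$ has $|\ip z{f_i}|^p+|\ip z{f_{i'}}|^p\le4^p/q$. The coordinates of $f_i$ and $f_{i'}$ then contribute at least $2-O_p(q^{-1/p})$ to $\|x-z\|^p+\|x'-z\|^p$. The coordinates of $v_a$ and $v_{a'}$ each contribute at least $\min_s(|1-s|^p+|s|^p)=2^{1-p}$. The total is at least $2\alpha_p^p-O_p(q^{-1/p})$.

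Let $p>2$. In each coordinate, and for $s=\pm1$, define
\[
h_\pm(s)=\tfrac12\big(|1+s-z|^p\pm|-1+s-z|^p\big).
\]
Then $|f_i+v_a-z|^p=h_+(v_a)+f_ih_-(v_a)$. We can write $h_-(s)=h_0+sh_1$ with $|h_0|,|h_1|\le p(2+|z|)^{p-1}$.

Over our $2q$ points, the average of $f_i$ and the average of $f_iv_a$ are both bounded by $1$ and have second moment $1/(2q)$. So their norms are at most $(2q)^{-1/p}$. By H\"older's inequality, the average of $\E f_ih_-(v_a)$ is at most $2p6^{p-1}(2q)^{-1/p}$ in absolute value.

For a pair with directions $a\ne a'$, convexity gives
\[
h_+(v_a)+h_+(v_{a'})\ge\Big|1+\frac{v_a-v_{a'}}2\Big|^p+\Big|1-\frac{v_a-v_{a'}}2\Big|^p.
\]
The right side has expectation $2(\frac14 2^p+\frac12)=2\alpha_p^p$. Averaging over the pairs proves the claim.
\qed
\end{proof}

\subsection{The Reduction}

We start from Multicolored Clique, which is W[1]-hard~\cite{FHRV}. The input is a graph with vertex classes $V_1,\dots,V_\kappa$, each numbered $1,\dots,N_0$. The parameter is $\kappa\ge3$, and the question is whether some clique meets all classes. We first turn it into a question about sums of vectors, by a standard encoding.

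Let $t=\binom\kappa2$. Each edge $a$ between two classes receives a nonnegative integer vector $w_a$, and there is a target vector $T$. The coordinates are as follows, and all unspecified entries are $0$.
\begin{itemize}
\item For each pair of classes there is a coordinate with target $1$. The edges between these two classes have entry $1$.
\item For each ordered triple $(i,j,j')$ of distinct classes there is a coordinate with target $N_0$. An edge between $V_i$ and $V_j$ with endpoint $s\in V_i$ has entry $s$. An edge between $V_i$ and $V_{j'}$ with endpoint $s\in V_i$ has entry $N_0-s$.
\end{itemize}
The $t$ edges of a multicolored clique have sum exactly $T$. Conversely, suppose that a set of at most $t$ edges has sum at least $T$ in every coordinate. It then has exactly one edge for each pair of classes. The triples $(i,j,j')$ and $(i,j',j)$ force the endpoints in $V_i$ to agree. So these edges form a clique.

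Fix $\epsilon>0$ and take $q$ from Lemma~\ref{lem-radius}. Repeat every coordinate $2qt+1$ times, and let $m$ be the resulting number of coordinates. We use one row $f_i$ for each coordinate and one direction $v_a$ for each edge. Put $L=U=1+\sum_{a,i}w_{a,i}+\sum_iT_i$ and $k=m+t$. The multiset $P$ consists of
\begin{itemize}
\item $w_{a,i}$ copies of $f_i+v_a$, for all $a$ and $i$;
\item $U+T_i-\sum_aw_{a,i}\ge1$ copies of the \emph{pin} $2f_i$, for all $i$;
\item $tU-\sum_iT_i$ copies of the origin.
\end{itemize}
The points $f_i+v_a$ and the pins $2f_i$ are the \emph{points of row $i$}, and there are $U+T_i$ of them. Thus $n=kU$. For fixed $p$ and $\epsilon$, the instance has polynomial size, and $k$ depends only on $\kappa$.

\begin{lemma}
\label{lem-gap}
If the graph has a multicolored clique, the instance has a solution of radius at most $1$. If the instance has a solution of radius at most $\alpha_p-\epsilon$, the graph has a multicolored clique.
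\end{lemma}
\begin{proof}
Given a clique, open a center at $v_a$ for each of its edges $a$. Assign to it all points of the form $f_i+v_a$, and fill the cluster to size $U$ with copies of the origin. This uses every copy of the origin and exactly $T_i$ points of row $i$. The other $U$ points of row $i$ go to a center at $f_i$. All assignment distances equal $1$.

Conversely, consider a solution of radius at most $\alpha_p-\epsilon$. By (\ref{for-pin}), a cluster containing a pin has no point of any other row. For each row, choose one cluster containing one of its pins. These $m$ clusters are distinct, and we call the other $t$ clusters \emph{extra}. Since a cluster has at most $U$ points, at least $T_i$ points of row $i$ lie in extra clusters.

We claim that each extra cluster $C$ has an edge $a(C)$ and at most $2q$ \emph{exceptional} rows, such that every point of $C$ in any other row $i$ equals $f_i+v_{a(C)}$. If $C$ contains a pin, it meets only one row, and the claim is clear. Otherwise, choose a maximal collection of pairs of points of $C$ such that all their rows are distinct and each pair has two different directions. By Lemma~\ref{lem-radius}, there are fewer than $q$ pairs. Declare their rows exceptional. By maximality, any two remaining points in different rows have the same direction. So either all remaining points share one direction, or they lie in a single row, which we also declare exceptional. This proves the claim.

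At most $2qt$ rows are exceptional for some extra cluster. Hence every original coordinate has a copy $i$ that is exceptional for none. Let $A$ be the set of the edges $a(C)$, so that $|A|\le t$. The extra clusters contain at most $\sum_{a\in A}w_{a,i}$ points of row $i$, and this sum is therefore at least $T_i$. As this holds for every original coordinate, $A$ is the edge set of a multicolored clique.
\qed
\end{proof}

The second half of the proof uses only the upper bound $U$, so Lemma~\ref{lem-gap} also holds with $L=1$. Combining it with the hardness of Multicolored Clique, we have the following theorem.

\begin{theorem}
\label{the-hard}
Let $1\le p<\infty$ and $\epsilon>0$ be fixed. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no deterministic algorithm computes an $(\alpha_p-\epsilon)$-approximation of $k$-BCenter in FPT time. This holds both for instances with $L=U=n/k$ and for instances with $L=1$.
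\end{theorem}

\begin{corollary}
Assume $\mathrm{FPT}\ne\mathrm{W[1]}$. The infimum of the deterministic FPT approximation factors of $k$-BCenter in $\ell_p$ is $(1+2^{1-p})^{1/p}$ for $1\le p\le2$, and $(\frac12+2^{p-2})^{1/p}$ for $100\le p<\infty$. For $2<p<100$ it lies in $[\alpha_p,\gamma_p]\subset(1,2)$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{ABB} F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation for robust clustering in discrete geometric spaces. arXiv:2305.07316, 2023.

\bibitem{BHI} M. B\u{a}doiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In \emph{STOC}, 2002.

\bibitem{BLS} S. Bandyapadhyay, W. Lochet, and S. Saurabh. FPT constant-approximations for capacitated clustering to minimize the sum of cluster radii. arXiv:2303.07923, 2023.

\bibitem{Bon} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20, 1970.

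\bibitem{Cla} J. A. Clarkson. Uniformly convex spaces. \emph{Trans. Amer. Math. Soc.}, 40, 1936.

\bibitem{CL} V. Cohen-Addad and J. Li. On the fixed-parameter tractability of capacitated clustering. In \emph{ICALP}, 2019.

\bibitem{DLP} H. Dai, S. Li, and S. Peng. On tight FPT time approximation algorithms for $k$-clustering problems. arXiv:2512.04614, 2025.

\bibitem{Ding} H. Ding. Faster balanced clusterings in high dimension. arXiv:1809.00932, 2018.

\bibitem{DHHL} H. Ding, L. Hu, L. Huang, and J. Li. Capacitated center problems with two-sided bounds and outliers. arXiv:1702.07435, 2017.

\bibitem{DX} H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. In \emph{SODA}, 2015.

\bibitem{FV} A. E. Feldmann and T. A. Vu. Generalized $k$-center: distinguishing doubling and highway dimension. arXiv:2209.00675, 2022.

\bibitem{FHRV} M. R. Fellows, D. Hermelin, F. Rosamond, and S. Vialette. On the parameterized complexity of multiple-interval graph problems. \emph{Theoret. Comput. Sci.}, 410, 2009.

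\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.

\bibitem{G85} T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.}, 38, 1985.

\bibitem{GJ} D. Goyal and R. Jaiswal. Tight FPT approximation for constrained $k$-center and $k$-supplier. arXiv:2110.14242, 2021.

\bibitem{KS} S. Khuller and Y. J. Sussmann. The capacitated $k$-center problem. \emph{SIAM J. Discrete Math.}, 13, 2000.

\bibitem{Sch} I. J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.

\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
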